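# When Is Consensus Acceleration Possible over Slowly Time-Varying Networks? Bounds in Terms of Dimension and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized minimization of smooth strongly convex local functions when an adversary changes at most $\Delta$ links per communication round. In terms of the network condition number $\chi$ alone, two changes per round are known to raise the network factor in the communication complexity from $\sqrt\chi$ to $\chi$. We determine how much acceleration survives under two geometric conditions on unweighted graphs.

First, for bounded degree, constant $\Delta\ge1$ and isoperimetric dimension $d\ge2$, the optimal factor is $\Theta(\chi^{\max\{1/2,\,2/(d+1)\}})$. From dimension three on, the static rate is therefore attainable even if no link is permanent. Second, suppose every unit demand can be routed with energy at most $\chi$ in total and at most $\chi/\omega$ on each link. Then the optimal factor is $\Theta(\chi\min\{1,\sqrt{\Delta/\omega}\})$, provided $\Delta\ge1$ and $\chi/\omega$ exceeds an absolute constant.

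Both upper bounds come from a new multiscale gossip procedure that sends one vector per link per round. The lower bounds hold for all first-order decentralized algorithms.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^m}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is $L$-smooth, $\mu$-strongly convex and known only to node $i$ of a network. Nodes compute locally and exchange vectors with their neighbors. Such problems arise in distributed learning, sensing and control.

The optimal number of communication rounds typically has the form $T\sqrt\kappa\log(1/\varepsilon)$, where $\kappa=L/\mu$. We call $T$ the *network factor*.

### 1.1 Slowly Time-Varying Networks

We use the model of Metelev et al. (2023). The nodes are fixed, and at most $\Delta$ edges are inserted or deleted between consecutive rounds. The changes are adversarial and may occur in every round, so every link may eventually be replaced.

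### 1.2 Related Work

On static networks the optimal factor is $\sqrt\chi$ (Scaman et al., 2017). Under unrestricted changes it is $\chi$ (Kovalev et al., 2021).

Metelev et al. (2023) asked whether bounding $\Delta$ restores acceleration. They proved the lower bound $\Omega(\chi^{r/(r+1)})$ for $\Delta=12(r-1)$ and suggested that partial acceleration is possible for constant $\Delta$. They also obtained the factor $\sqrt\chi\log\chi$ when all graphs contain one fixed connected skeleton. Metelev et al. (2024) then proved the lower bound $\Omega(\chi)$ for $\Delta=2$, using weighted Laplacians.

Other accelerated results restrict the network differently. Rogozin et al. (2019) need changes to be rare, and Metelev et al. (2024) need them to be Markovian. Dvinskikh et al. (2026) use restarted Chebyshev iterations. They obtain $\sqrt\chi+\chi/\tau$ when detected changes are $\tau$ rounds apart, and $\sqrt\chi+\min\{\beta\chi^2,\chi\}$ when consecutive normalized gossip matrices differ by at most $\beta$ in norm. If one edge of an unweighted bounded-degree graph changes in every round, both bounds are of order $\chi$.

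To our knowledge, no accelerated bound was known for that situation without a fixed skeleton.

### 1.3 Contributions

We answer the question of Metelev et al. (2023) in terms of two geometric quantities, each defined on a single graph. Table 1 summarizes the results.

The first quantity is the *isoperimetric dimension* $d$. For bounded degree and constant $\Delta\ge1$, the exponent of $\chi$ is

$$\alpha(d)=\max\Big\{\frac12,\ \frac2{d+1}\Big\}.$$

It decreases from $1$ at $d=1$ to $1/2$ at $d=3$. For $d\ge2$ it is attained by linear gossip, with no logarithmic factor and no dependence on $n$. For $d<2$ our upper bound uses long messages and has an additional term $\sqrt\chi\log n$.

The second quantity is the *width* $\omega$, the effective number of links over which a flow can be spread. It gives the sharp dependence on $\Delta$: the gain over plain gossip is $\sqrt{\omega/\Delta}$ when $\Delta\le\omega$.

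**Table 1.** Network factors. The rows with a dimension assume bounded degree and a fixed, sufficiently small isoperimetric constant.

| Changes per round | Graphs | Network factor | Reference |
|---|---|---|---|
| none | any | $\Theta(\sqrt\chi)$ | Scaman et al. (2017) |
| unrestricted | any | $\Theta(\chi)$ | Kovalev et al. (2021) |
| $12(r-1)$ | any | $\Omega(\chi^{r/(r+1)})$ | Metelev et al. (2023) |
| $2$ | weighted | $\Theta(\chi)$ | Metelev et al. (2024) |
| constant | dimension $d\ge2$ | $\Theta(\chi^{\alpha(d)})$ | Theorems 3.1(a), 4.3 |
| constant | dimension $1\le d<2$ | $\Omega(\chi^{\alpha(d)})$, $O(\chi^{\alpha(d)}+\sqrt\chi\log n)$ | Theorem 3.1(a), Proposition 4.5 |
| $\Delta\ge1$ | width $\omega\le\chi/C$ | $\Theta(\chi\min\{1,\sqrt{\Delta/\omega}\})$ | Theorems 3.1(b), 4.2 |

The upper bounds only require the network to contain a slowly changing subgraph with the stated geometry. The nodes need not know this subgraph, and the other links may change arbitrarily, subject to a bound on the largest Laplacian eigenvalue.

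Section 2 gives the definitions, Section 3 the lower bounds and Section 4 the algorithms. Proofs are in the supplementary material.

## 2 Definitions and Assumptions

Let $V=\{1,\dots,n\}$ with $n\ge2$. The Euclidean norm is $\|\cdot\|$, and $\Pi$ is the orthogonal projector onto $\mathbf 1^\perp$. The Laplacian of an edge set $E$ is $\mathbf L(E)$, and $\lambda_2$ denotes the second smallest eigenvalue. The set of edges leaving $U\subseteq V$ is $\partial U$.

For $y\in\mathbb R^n$ and an edge $e=\{i,j\}$ with $i<j$, put $\nabla y(e)=y_i-y_j$. We write $\|\nabla y\|_{p,E}$ for the $\ell_p$ norm of $\nabla y$ over $E$.

### 2.1 Objective Functions

**Assumption 2.1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex.

As usual, lower bounds are proved for functions on $\ell_2$.

### 2.2 Decentralized Communication

In communication round $k=0,1,\dots$ the nodes use an undirected, unweighted graph $G_k=(V,E_k)$. Each node sees its current neighbors.

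**Assumption 2.2 (moving skeleton).** There are sets $\hat E_k\subseteq E_k$ such that, for all $k$,

$$\lambda_{\max}(\mathbf L(E_k))\le\Lambda,\qquad \lambda_2(\mathbf L(\hat E_k))\ge\Lambda/\chi,\qquad |\hat E_k\,\triangle\,\hat E_{k+1}|\le\Delta .$$

We call $(V,\hat E_k)$ the *skeleton* in round $k$. Note that all degrees are at most $\Lambda$, and $\Lambda\ge1$. The assumption covers both settings of Metelev et al. (2023): slow variation is the case $\hat E_k=E_k$, and a fixed skeleton is the case $\Delta=0$.

We describe consensus for one scalar per node. Vectors are treated coordinatewise. A procedure reaches *$\varepsilon$-consensus* if it applies a matrix $P$ with $P\mathbf 1=\mathbf 1$, $\mathbf 1^\top P=\mathbf 1^\top$ and $\|Px\|^2\le\varepsilon\|x\|^2$ for all $x\perp\mathbf 1$. Throughout, $\varepsilon\le1/2$.

### 2.3 Dimension and Width

**Definition 2.3.** For real $d\ge1$, a graph has *dimension $d$ with constant $\sigma>0$* if $|\partial U|\ge\sigma|U|^{1-1/d}$ whenever $0<|U|\le n/2$.

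Every connected graph has dimension $1$, and dimension $d$ implies every smaller dimension. The grid $\{1,\dots,s\}^d$ has dimension $d$ (Bollobás and Leader, 1991).

A *flow* for a demand $\xi\perp\mathbf 1$ is a function $F$ on the edges with $\nabla^\top F=\xi$. Its *energy* is $\|F\|_2^2$.

**Definition 2.4.** Let $\omega\ge1$. A graph is *$(\chi,\omega)$-routable* if every demand with $\|\xi\|=1$ has a flow satisfying

$$\Lambda\|F\|_2^2\le\chi,\qquad \Lambda\|F\|_\infty^2\le\chi/\omega .$$

We call $\omega$ the *width*.

The least energy of a flow for $\xi$ is $\xi^\top\mathbf L^+\xi$. Hence $(\chi,1)$-routability is exactly the usual condition $\lambda_2\ge\Lambda/\chi$. A demand supported on two nodes shows that $\omega\le2\Lambda\chi$.

**Example 1.** Two expanders of size $n/2$ joined by one edge have $\chi=\Theta(n)$. At this value of $\chi$ their width is $O(1)$.

**Example 2.** Suppose a graph has dimension $2$ with constant $\sigma$. A unit demand has total at most $\sqrt{|U|}$ in absolute value on any set $U$. By the max-flow min-cut theorem, it has a flow with $\|F\|_\infty\le1/\sigma$. There are at most $\Lambda n/2$ edges, so the graph is routable with $\chi=\Lambda^2n/(2\sigma^2)$ and $\omega=\Lambda n/2$. For the square grid, this $\chi$ has the order of the true condition number.

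## 3 Lower Bounds

### 3.1 First-Order Decentralized Algorithms

We use the class of Scaman et al. (2017) and Kovalev et al. (2021). Node $i$ has a memory $\mathcal H_i$, initially $\{0\}$.

1. A local step replaces $\mathcal H_i$ by a subset of $\operatorname{span}\{x,\nabla f_i(x),\nabla f_i^*(x):x\in\mathcal H_i\}$.
2. A communication round replaces $\mathcal H_i$ by a subset of the span of the memories of $i$ and its current neighbors.

Message lengths and the number of local steps are unrestricted.

### 3.2 Main Results

**Theorem 3.1.** There are absolute constants $C,\sigma_0>0$ with the following property. Let $L>\mu>0$ and $\Lambda=18$, and consider either of these cases.

- **(a)** $d\ge1$, $\chi\ge C$, $\Delta=1$ and $T=\chi^{\alpha(d)}$.
- **(b)** $\Delta\ge1$ is an integer, $\omega\ge1$, $\chi\ge C\omega$ and $T=\chi\min\{1,\sqrt{\Delta/\omega}\}$.

Then there are functions satisfying Assumption 2.1, and graphs of maximum degree at most $9$ satisfying Assumption 2.2 with $\hat E_k=E_k$, for which the following holds. Every graph has dimension $d$ with constant $\sigma_0$ in case (a), and is $(\chi,\omega)$-routable in case (b). Every vector $x$ held by a first-order decentralized algorithm after $K$ communication rounds satisfies

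$$\|x-x^*\|^2\ \ge\ \exp\Big(-\frac5{\sqrt{\kappa-1}}\Big(1+\frac{CK}{T}\Big)\Big)\|x^*\|^2,$$

where $x^*\neq0$ is the minimizer of $f$.

**Corollary 3.2.** For $\kappa\ge2$ and $\varepsilon\le e^{-10}$, reaching $\|x-x^*\|^2\le\varepsilon\|x^*\|^2$ on these instances takes $\Omega(T\sqrt\kappa\log(1/\varepsilon))$ communication rounds.

### 3.3 Discussion

The hard network consists of two large expanders joined by a long, thick tube. The tube is permanent and supplies the isoperimetry. Shortcuts from the tube to the expanders keep the condition number small. The adversary switches these shortcuts as information advances, so the information must travel along the tube.

The exponent $\alpha(d)$ has an informal explanation. Isoperimetry lets information escape from a set of size $s$ in about $s^{1/d}$ rounds. The spectral gap gives that set a conductance of about $s/\chi$, which the adversary needs $s/\chi$ rounds to destroy. Acceleration over windows of that length gives an escape time of $\sqrt\chi+\chi^2/s$. The two quantities $s^{1/d}$ and $\chi^2/s$ balance at $\chi^{2/(d+1)}$.

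## 4 Accelerated Gossip for Graphs with a Moving Skeleton

### 4.1 Multiscale Gossip with Non-Recoverable Links

Metelev et al. (2023) observed that Nesterov's method keeps its potential function if a failed link is never used again. With a moving skeleton, the surviving links may disconnect the network after one round. We therefore run the method on many time scales, so that short runs can use links that long runs have discarded. The recursion resembles a multigrid W-cycle, applied in time.

**Algorithm 1: the cycle $\mathcal C_I$.**

*Input:* $x\in\mathbb R^n$ and an interval of rounds $I=\{k,\dots,k+\tau-1\}$, where $\tau$ is a power of $5$.

1. If $\tau=1$, return $\mathcal C_Ix=x-\mathbf L(E_k)x/\Lambda$.
2. Split $I$ into consecutive intervals $I^0,\dots,I^4$ of length $\tau/5$.
3. During $I^0$, set $y_0=z_0=x$ and compute, for $i=0,\dots,\tau/5-1$,
$$W_i=\mathbf L(E_k\cap\dots\cap E_{k+i})/\Lambda,\qquad \theta_i=\tfrac2{i+2},\qquad u_i=(1-\theta_i)y_i+\theta_iz_i,$$
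$$z_{i+1}=z_i-\tfrac{i+1}2W_iu_i,\qquad y_{i+1}=(1-\theta_i)y_i+\theta_iz_{i+1}.$$
Call the final iterates $y$ and $z$.
4. During the remaining rounds, compute $x'=\mathcal C_{I^4}\mathcal C_{I^3}\mathcal C_{I^2}\mathcal C_{I^1}x$.
5. Return $\mathcal C_Ix=\frac16(x+y+z)+\frac12x'$.

The cycle is linear, fixes constant vectors and preserves the average. Each node sends one vector per link per round and stores $O(1+\log\tau)$ vectors.

Define the *dissipation* $D_I(x)=\|x\|^2-\|\mathcal C_Ix\|^2$. It is nonnegative by Lemma B.2. The next lemma is the main step of the analysis, and it uses no geometric condition.

**Lemma 4.1.** Let Assumption 2.2 hold, let $|I|=\tau$ be a power of $5$, and let $D=D_I(x)$. There are a round $k\in I$, a vector $\tilde y$, and functions $g,h\ge0$ on $\hat E_k$ such that $|\nabla\tilde y|\le g+h$ on $\hat E_k$ and

$$\|x-\tilde y\|\le66\sqrt D,\qquad \|g\|_2\le\frac{25\sqrt{\Lambda D}}{\tau},\qquad \|h\|_1\le600\sqrt{\Lambda\Delta D}.$$

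The bound on $g$ is what acceleration gives on a static graph. The function $h$ absorbs the effect of up to $\tau\Delta$ edge changes, yet its bound does not grow with $\tau$.

### 4.2 Convergence Rates

**Theorem 4.2 (width).** Let Assumption 2.2 hold with $(\chi,\omega)$-routable skeletons. If $\Delta\le\omega$, let $\tau$ be the largest power of $5$ not exceeding $\min\{\sqrt\chi,\sqrt{\omega/\Delta}\}$, where $\omega/0=\infty$. Otherwise let $\tau=1$. Consecutive cycles of length $\tau$ reach $\varepsilon$-consensus in

$$O\Big(\big(\sqrt\chi+\chi\min\{1,\sqrt{\Delta/\omega}\}\big)\log\tfrac1\varepsilon\Big)$$

rounds. The implied constant is absolute.

For $\Delta=0$, this removes the factor $\log\chi$ from the fixed-skeleton bound. By Example 2, it gives the factor $O(\sqrt{n(1+\Delta)})$ on two-dimensional networks with fixed $\Lambda$ and $\sigma$. For constant $\Delta$, this is the rate of the static square grid.

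The result for dimension combines two cycle lengths.

**Algorithm 2: an epoch with parameter $T\in[\sqrt\chi,\chi]$.**

1. Let $\tau_1$ and $\tau_2$ be the largest powers of $5$ not exceeding $\chi/T$ and $T$, respectively. Put $R=\tau_2/\tau_1$.
2. Starting from $x^{(0)}=x$, apply $R$ consecutive cycles of length $\tau_1$, obtaining $x^{(1)},\dots,x^{(R)}$.
3. Apply one cycle of length $\tau_2$ to $\bar x=\frac1R\sum_{i=1}^Rx^{(i)}$ and return the result.

**Theorem 4.3 (dimension).** Let Assumption 2.2 hold with skeletons of dimension $d\ge2$ and constant $\sigma$. Consecutive epochs with $T=\chi^{\alpha(d)}$ reach $\varepsilon$-consensus in $O(\chi^{\alpha(d)}\log\frac1\varepsilon)$ rounds. The implied constant depends only on $\Lambda$, $\Delta$ and $\sigma$.

### 4.3 Application to Decentralized Optimization

We use the following result of Kovalev et al. (2021, Theorem 4 and Section 5.2). Suppose that in iteration $q$ the nodes can apply a matrix $W(q)$, not necessarily symmetric, such that

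$$W(q)\mathbf 1=0,\qquad \mathbf 1^\top W(q)=0,\qquad \|x-W(q)x\|^2\le\tfrac12\|x\|^2\quad\text{for all }x\perp\mathbf 1.$$

Then, under Assumption 2.1, ADOM+ solves (1) to accuracy $\varepsilon$ in $O(\sqrt\kappa\log\frac1\varepsilon)$ iterations. Each iteration uses one local gradient and applies $W(q)$ to two vectors, which can be sent together.

Take $W(q)$ to be the identity minus our $\frac12$-consensus matrix. This gives the following result.

**Corollary 4.4.** Under Assumption 2.1 and the hypotheses of Theorem 4.2 or 4.3, problem (1) is solved to accuracy $\varepsilon$ with $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients per node and $O(T\sqrt\kappa\log\frac1\varepsilon)$ communication rounds. Here $T=\sqrt\chi+\chi\min\{1,\sqrt{\Delta/\omega}\}$ or $T=\chi^{\alpha(d)}$, respectively.

These bounds match Corollary 3.2 in its parameter ranges. Below dimension two we use long messages, which Section 3.1 permits.

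**Proposition 4.5.** Let Assumption 2.2 hold with skeletons of dimension $d\in[1,2)$ and constant $\sigma$. If the nodes relay all inputs together with their labels, every node learns the exact average in $O(\chi^{\alpha(d)}+\sqrt\chi\log n)$ rounds. The implied constant depends only on $\Lambda$, $\Delta$ and $\sigma$.

Running Nesterov's method with exactly averaged gradients gives the same network factor for (1). It is $O(\chi^{\alpha(d)})$ whenever $\log n\le\chi^{1/6}$.

## 5 Conclusion

Consensus can be accelerated even when links change adversarially in every round. With bounded degree and a constant number of changes, dimension three guarantees the static rate, and no smaller dimension does. For general $\Delta$, the worst-case gain is governed by the ratio of the width to $\Delta$.

The constants have not been optimized, and the cycle lengths are tuned using the network parameters. Two questions remain open here: the sharp dependence on $\Delta$ in Theorem 4.3, and the best rate with short messages for $1<d<2$.

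# Supplementary Material

## A Proof of Theorem 3.1

The splitting of Nesterov's quadratic between two groups of nodes is due to Scaman et al. (2017). Changing links just ahead of the information is the idea behind the lower bounds of Kovalev et al. (2021) and Metelev et al. (2023, 2024). The new ingredient is a network that does this while keeping a prescribed dimension or width. All implied constants in this section are absolute.

### A.1 The network

We use Cheeger's inequality: if all degrees are at most $\delta$ and $|\partial U|\ge\phi|U|$ whenever $|U|\le n/2$, then $\lambda_2\ge\phi^2/(2\delta)$.

There is an absolute $\gamma>0$ such that, for each $N\ge2$, some graph $X_N$ on $N$ nodes has maximum degree at most $4$ and $\lambda_2\ge\gamma$. For large even $N$, take a cubic expander (Bollobás, 1988). For large odd $N$, attach a leaf to one. For small $N$, take a path. Let $X_1$ be a single node.

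On these graphs and their Cartesian products, $\|\Pi y\|^2\le\|\nabla y\|_2^2/\gamma$. Consequently, every demand $\xi$ has a flow of energy at most $\|\xi\|^2/\gamma$, and $|\partial U|\ge\frac\gamma2\min\{|U|,|U^c|\}$.

Fix integers $\ell\ge\tau\ge1$ and $b\ge\Delta\tau$, and put $M=8\ell$. The nodes are three copies of $\{1,\dots,M\}\times\{1,\dots,b\}$, called $A$, $B$ and the *tube*. Thus $n=24\ell b$. The permanent edges are as follows.

- Each of $A$ and $B$ carries the Cartesian product $X_M\square X_b$.
- The tube carries the product of the path $1,\dots,M$ with $X_b$. Its nodes $(j,\cdot)$ form *section* $j$.
- Every node of section $1$ is joined to its copy in $A$. Every node of section $M$ is joined to its copy in $B$.

A tube node $(j,v)$ is a *port* if $2\tau$ divides $j$ and $v\le\Delta\tau$. Put $\pi(v)=\lceil v/\Delta\rceil\in\{1,\dots,\tau\}$. For an integer $\rho\in[3\ell,5\ell]$, the graph $G(\rho)$ has the permanent edges and the following links:

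- the port $(j,v)$ is joined to its copy in $A$ if $\rho\ge j+\pi(v)$;
- it is joined to its copy in $B$ if $\rho<j-\tau+\pi(v)$.

All degrees are at most $9$, so $\Lambda=18$ is valid. Moreover,

$$A\text{ is adjacent only to sections }j<\rho,\qquad B\text{ only to sections }j>\rho.\tag{2}$$

Every integer has exactly one representation as $j+\pi$ or $j-\tau+\pi$ with $j\in2\tau\mathbb Z$ and $1\le\pi\le\tau$. Hence $G(\rho-1)$ and $G(\rho)$ differ in at most $\Delta$ edges.

Set $G_k=G(\rho_k)$, where $\rho_k$ starts at $3\ell$, increases in unit steps to $5\ell$, decreases in unit steps to $3\ell$, and repeats.

### A.2 The functions

Put $f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4Q_i(x)$, where

$$Q_i(x)=\begin{cases}(x_1-1)^2+\sum_{r\ge1}(x_{2r}-x_{2r+1})^2,&i\in A,\\ \sum_{r\ge1}(x_{2r-1}-x_{2r})^2,&i\in B,\\ 0,&i\text{ in the tube.}\end{cases}$$

Assumption 2.1 holds. Let $Z_q$ be the span of the first $q$ coordinate vectors. The maps $\nabla f_i$ and $\nabla f_i^*$ preserve $Z_q$ for odd $q$ if $i\in A$, for even $q$ if $i\in B$, and for all $q$ if $i$ is in the tube.

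*Sweep* $q\geq 0$ consists of rounds $2\ell q,\dots,2\ell(q+1)-1$ and the local steps preceding each of them. We claim that if all memories lie in $Z_q$ when sweep $q$ begins, then they lie in $Z_{q+1}$ throughout it.

For even $q$, the value $\rho_k$ increases during the sweep. We maintain this invariant before round $k$: memories in $B$ and in sections $j\ge\rho_k$ lie in $Z_q$, and all other memories lie in $Z_{q+1}$. Local steps preserve it. By (2), all neighbors of $B$ and of the sections $j\ge\rho_k+1$ lie in $B$ or in sections $j\ge\rho_k$. So round $k$ preserves it too.

For odd $q$, the same argument applies with $A$ and the sections $j\le\rho_k$. This proves the claim. After $K$ rounds, all memories therefore lie in $Z_q$ with $q=1+\lfloor K/(2\ell)\rfloor$.

With the convention $x_0=1$, the optimality conditions for $f$ are

$$\mu x_r+\tfrac{L-\mu}6(2x_r-x_{r-1}-x_{r+1})=0,\qquad r\ge1.$$

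Hence $x_r^*=e^{-rt}$, where $t>0$ and $t^2\le2\cosh t-2=6/(\kappa-1)$. For $x\in Z_q$,

$$\|x-x^*\|^2\ge e^{-2qt}\|x^*\|^2\ge\exp\Big(-\frac5{\sqrt{\kappa-1}}\Big(1+\frac K{2\ell}\Big)\Big)\|x^*\|^2 .$$

It remains to obtain the required geometry with $\ell=\Omega(T)$.

### A.3 Case (a)

Take $\tau=\Delta=1$ and $b=\lceil\ell^{d-1}\rceil$. Call $A$, $B$ and the sections *blocks*. They form a chain in which consecutive blocks are joined by $b$ permanent edges.

*Dimension.* Let $0<|U|\le n/2$, and let $U'$ be the union of the blocks in which $U$ has a majority. Expansion within blocks gives $|U\triangle U'|=O(|\partial U|)$. Since degrees are bounded, also $|\partial U'|=O(|\partial U|)$.

If $U'$ is empty or equals $V$, then $|U\triangle U'|\ge|U|$. Otherwise $|\partial U'|\ge b$. Thus

$$|\partial U|=\Omega(\min\{|U|,b\}).\tag{3}$$

Since $\ell^{d-1}\le b$, we have $|U|^{1-1/d}\le(12\ell b)^{1-1/d}\le12b$. So the graph has dimension $d$ with an absolute constant $\sigma_0$.

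*Spectral gap for $d>3$.* By (3), $|\partial U|=\Omega(|U|/\ell)$. Cheeger's inequality gives $1/\lambda_2=O(\ell^2)$.

*Spectral gap for $d\le3$.* Now $b\le\ell^2$. Given $y$, let $\mathcal E=\|\nabla y\|_2^2$. Let $\bar y$ replace $y$ by its mean on each block, and call these means $p_A$, $p_B$ and $p_j$.

Then $\|y-\bar y\|^2\le\mathcal E/\gamma$, and hence $\|\nabla\bar y\|_2^2=O(\mathcal E)$. In particular,

$$b\sum_j(p_j-p_{j+1})^2+\sum_{j<\rho,\ j\text{ even}}(p_j-p_A)^2+\sum_{j>\rho,\ j\text{ even}}(p_j-p_B)^2=O(\mathcal E).\tag{4}$$

Let $u=\lceil\sqrt b\rceil\le\ell$. There are at least $\ell$ even indices on each side of $\rho$. Among the $u$ nearest on each side, (4) provides $j<\rho<j'$ with

$$(p_j-p_A)^2+(p_{j'}-p_B)^2=O(\mathcal E/u).$$

As $j'-j\le4u$, (4) and the Cauchy–Schwarz inequality give $(p_j-p_{j'})^2=O(u\mathcal E/b)$. Therefore $(p_A-p_B)^2=O(\mathcal E/\sqrt b)$.

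Every index is within distance $2$ of an even index other than $\rho$. So (4) also gives $\sum_j\min\{(p_j-p_A)^2,(p_j-p_B)^2\}=O(\mathcal E)$. Altogether,

$$\|\Pi y\|^2\le\|y-p_A\mathbf 1\|^2=O\big((b+n/\sqrt b)\,\mathcal E\big)=O(\ell\sqrt b\,\mathcal E).$$

For every $d\ge1$ we have now shown $\Lambda/\lambda_2\le C_1\ell^{1/\alpha(d)}$, with an absolute constant $C_1$. For $\chi\ge C_1$, take $\ell=\lfloor(\chi/C_1)^{\alpha(d)}\rfloor$.

### A.4 Case (b)

Take $b=\Delta\tau$. Let $H$ consist of the path $1,\dots,M$ and two copies of $X_M$, with the following links. A multiple $j$ of $2\tau$ is joined to its copy in the first expander if $j\le\rho-\tau$, and to its copy in the second if $j\ge\rho+\tau$. Then $G(\rho)$ contains $H\square X_b$.

Both expanders have a link to the path, and at most one multiple of $2\tau$ is unlinked. We route a unit demand on $H$ in three steps.

1. Split the path into segments of $O(\tau)$ nodes, each containing a linked node. Push the demand of each segment through its link. The energy is $O(\tau^2)$, each squared edge flow is $O(\tau)$, and the remaining demand has squared norm $O(\tau)$.
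2. The total demand in the first expander is now at most $\sqrt{3M}$ in absolute value. Send it to the second expander along a path of length at most $4\tau+2$. The energy is $O(M\tau)$, and each squared edge flow is $O(M)$.
3. The remaining demand has zero sum in each expander and squared norm $O(M)$. Route it there with energy $O(M)$.

The resulting flow has $\|F\|_2^2=O(\ell\tau)$ and $\|F\|_\infty^2=O(\ell)$.

Now take a unit demand on $H\square X_b$. Split it into its means on the copies of $X_b$ and a remainder. Route the remainder inside those copies, with energy at most $1/\gamma$. On each of the $b$ copies of $H$, the means form a zero-sum demand of squared norm at most $1/b$, which we route as above. For an absolute constant $C_0$, this gives

$$\Lambda\|F\|_2^2\le C_0\ell\tau,\qquad \Lambda\|F\|_\infty^2\le C_0\Big(1+\frac{\ell}{\Delta\tau}\Big).$$

Assume $\chi\ge8C_0\omega$, and choose

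$$\tau=\lceil\sqrt{\omega/\Delta}\,\rceil,\qquad \ell=\lfloor\chi/(2C_0\tau)\rfloor .$$

Since $\tau^2\le4\omega$, we have $\ell\ge\tau$. The first bound above is at most $\chi$. The second is at most $C_0+\chi/(2\Delta\tau^2)\le\chi/\omega$. Hence $G(\rho)$ is $(\chi,\omega)$-routable, which also gives $\lambda_2\ge\Lambda/\chi$. Finally, $\ell=\Omega(\chi/\tau)=\Omega(T)$. ∎

## B Proof of Lemma 4.1

### B.1 One level of the recursion

The first lemma is the standard potential argument for Nesterov's method, combined with the monotonicity observed by Metelev et al. (2023).

**Lemma B.1.** Let $S_i=i(i+1)/4$. In step 3 of Algorithm 1, for $i\ge1$,

$$\|z_i\|^2+S_i\,y_i^\top W_{i-1}y_i\le\|x\|^2,\qquad \|y_i\|\le\|x\|.$$

*Proof.* Fix $i\ge0$. Put $q(v)=v^\top W_iv$, $w=W_iu_i$ and $a=(i+1)/2$. Then $S_{i+1}=S_i+a$ and $\theta_i=a/S_{i+1}$.

We have $y_{i+1}=u_i-\theta_ia\,w$ with $\theta_ia\le1$. The eigenvalues of $W_i$ lie in $[0,1]$, so $q(y_{i+1})\le q(u_i)-\theta_ia\|w\|^2$. Using $az_i=S_{i+1}u_i-S_iy_i$, we get

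$$\begin{aligned}\|z_{i+1}\|^2+S_{i+1}q(y_{i+1})&\le\|z_i\|^2-2a\langle w,z_i\rangle+S_{i+1}q(u_i)\\&=\|z_i\|^2-S_{i+1}q(u_i)+2S_i\,u_i^\top W_iy_i\\&\le\|z_i\|^2+S_i\,q(y_i).\end{aligned}$$

Since $S_0=0$ and $W_0\succeq W_1\succeq\cdots$, induction gives the first claim. The second holds because $y_i$ is a convex combination of $z_1,\dots,z_i$. ∎

Write $\hat E(I)=\bigcap_{k\in I}\hat E_k$. The four recursive calls in step 4 are the *children* of the cycle.

**Lemma B.2.** Let $|I|=\tau$ and $D=D_I(x)$.

1. $D\ge0$ and $\|\mathcal C_Ix-x\|^2\le6D$.
2. Some vector $y$ satisfies $\|y-x\|\le6\sqrt D$ and $\|\nabla y\|_{2,\hat E(I)}\le25\sqrt{\Lambda D}/\tau$.
3. If $\tau>1$, some child has dissipation at most $D/2$ and an input within distance $6\sqrt D$ of $x$.

*Proof.* Suppose $\tau=1$, and let $W=\mathbf L(E_k)/\Lambda$. Then

$$D=2x^\top Wx-\|Wx\|^2\ge x^\top Wx\ge\|Wx\|^2 .$$

This proves 1, and also 2 with $y=x$.

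Now let $\tau>1$. By induction, the dissipations $D^1,\dots,D^4$ of the children are nonnegative. For a convex combination,

$$\Big\|\sum_ap_av_a\Big\|^2=\sum_ap_a\|v_a\|^2-\sum_{a<a'}p_ap_{a'}\|v_a-v_{a'}\|^2 .$$

Apply this identity to step 5 and keep only the pairs involving $x$. Every edge of $\hat E(I)$ is used throughout step 3, and $S_{\tau/5}\ge\tau^2/100$. Lemma B.1 therefore gives

$$D\ \ge\ \frac{\tau^2}{600\Lambda}\|\nabla y\|_{2,\hat E(I)}^2+\frac12\sum_{i=1}^4D^i+\frac16\Big[\tfrac16\|y-x\|^2+\tfrac16\|z-x\|^2+\tfrac12\|x'-x\|^2\Big].$$

By convexity, the bracket is at least $\|\mathcal C_Ix-x\|^2$. Claims 1 and 2 follow.

We also get $\sum_iD^i\le2D$, so some $D^i\le D/2$. By claim 1 for the children, the distance from $x$ to the input of any child is at most $\sum_{i\le3}\sqrt{6D^i}\le6\sqrt D$. ∎

### B.2 Combining the levels

Let $\tau=5^J$. Repeated use of Lemma B.2(3) gives nested calls on intervals

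$$I=I_J\supset I_{J-1}\supset\dots\supset I_0=\{k\},\qquad |I_j|=5^j.$$

The call on $I_j$ has dissipation at most $\delta_j^2$, where $\delta_j=2^{-(J-j)/2}\sqrt D$. Note that $\sum_j\delta_j\le3.5\sqrt D$.

Put $E^j=\hat E(I_j)$. Then

$$\hat E_k=E^0\supseteq\dots\supseteq E^J,\qquad |E^0\setminus E^j|\le\Delta5^j.$$

Let $y^j$ be the vector that Lemma B.2(2) gives for the call on $I_j$. It satisfies

$$\|\nabla y^j\|_{2,E^j}\le25\sqrt\Lambda\,5^{-j}\delta_j.\tag{5}$$

For $j\ge1$, put $w^j=y^j-y^{j-1}$. By Lemma B.2 and (5),

$$\|w^j\|\le6\delta_j+6\delta_j+6\delta_{j-1}\le17\delta_j,\qquad \|\nabla w^j\|_{2,E^j}\le114\sqrt\Lambda\,5^{-j}\delta_j.\tag{6}$$

Define $g=|\nabla y^J|$ on $E^J$ and $g=0$ elsewhere. By (5), it satisfies the required bound. If $\Delta=0$ or $D=0$, take $\tilde y=y^J$ and $h=0$. From now on, assume both are positive.

Set $\eta_j=30\cdot5^{-j}\delta_j\sqrt{\Lambda/\Delta}$. Let $c^j$ be $w^j$ clipped coordinatewise to $[-\eta_j,\eta_j]$, and let $r^j=w^j-c^j$. Define

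$$\tilde y=y^J-\sum_{j=1}^Jr^j .$$

Since $\|r^j\|\le\|w^j\|$, we have $\|x-\tilde y\|\le6\sqrt D+17\sum_j\delta_j\le66\sqrt D$.

For every $i\in\{0,\dots,J\}$, the same vector can be written as

$$\tilde y=y^i-\sum_{j\le i}r^j+\sum_{j>i}c^j .$$

On an edge $e\in E^0$, use this identity with the largest $i$ such that $e\in E^i$. It gives $|\nabla\tilde y|\le g+h$, where

$$h=\sum_{j=1}^J\Big(\mathbb 1_{E^{j-1}\setminus E^j}\,|\nabla y^{j-1}|+\mathbb 1_{E^j}\,|\nabla r^j|+\mathbb 1_{E^0\setminus E^j}\,|\nabla c^j|\Big).$$

We bound the three terms in turn. By the Cauchy–Schwarz inequality and (5),

$$\|\nabla y^{j-1}\|_{1,E^{j-1}\setminus E^j}\le\sqrt{\Delta5^j}\cdot25\sqrt\Lambda\,5^{1-j}\delta_{j-1}\le40\sqrt{\Lambda\Delta}\,\delta_j .$$

The vector $r^j$ has at most $\|w^j\|^2/\eta_j^2$ nonzero entries, each at a node of degree at most $\Lambda$. Also $|\nabla r^j|\le|\nabla w^j|$ on every edge. By the Cauchy–Schwarz inequality and (6),

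$$\|\nabla r^j\|_{1,E^j}\le\frac{\sqrt\Lambda\,\|w^j\|}{\eta_j}\,\|\nabla w^j\|_{2,E^j}\le65\sqrt{\Lambda\Delta}\,\delta_j .$$

Finally,

$$\|\nabla c^j\|_{1,E^0\setminus E^j}\le2\eta_j\Delta5^j=60\sqrt{\Lambda\Delta}\,\delta_j.$$

Summing over $j$ gives $\|h\|_1\le165\cdot3.5\sqrt{\Lambda\Delta D}\le600\sqrt{\Lambda\Delta D}$. ∎

## C Remaining Proofs for Section 4

### C.1 Proof of Theorem 4.2

If $\Delta>\omega$, the procedure is plain gossip. It contracts $\mathbf 1^\perp$ by the factor $1-1/\chi$ in each round, which proves the claim.

Let $\Delta\le\omega$ and $x\perp\mathbf 1$, and apply Lemma 4.1. If $\Pi\tilde y\ne0$, let $F$ be a flow on $\hat E_k$ for the demand $\Pi\tilde y/\|\Pi\tilde y\|$, as in Definition 2.4. Then

$$\|\Pi\tilde y\|=\langle F,\nabla\tilde y\rangle\le\|F\|_2\|g\|_2+\|F\|_\infty\|h\|_1 .$$

Whether or not $\Pi\tilde y$ vanishes, it follows that

$$\|x\|\le\|x-\tilde y\|+\|\Pi\tilde y\|\le\Big(66+\frac{25\sqrt\chi}\tau+600\sqrt{\frac{\chi\Delta}\omega}\Big)\sqrt D\le\frac{691\sqrt{\chi D}}\tau .$$

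Each cycle thus multiplies $\|x\|^2$ by at most $1-\tau^2/(691^2\chi)$. Hence $O((\chi/\tau)\log\frac1\varepsilon)$ rounds suffice, and $\chi/\tau\le5\max\{\sqrt\chi,\chi\sqrt{\Delta/\omega}\}$. ∎

### C.2 Proof of Theorem 4.3

We need a mixed Sobolev inequality. Its proof uses the classical level-set method (Maz'ya, 1985).

**Lemma C.1.** Consider a graph with degrees at most $\Lambda$. Let $y\ge0$ satisfy $|\nabla y|\le g+h$ with $g,h\ge0$. Suppose that every subset $U$ of the support of $y$ has $|\partial U|\ge\max\{\phi|U|,\sigma\sqrt{|U|}\}$. Then

$$\|y\|\le\frac{2\sqrt{2\Lambda}}\phi\|g\|_2+\frac4\sigma\|h\|_1 .$$

*Proof.* Choose $\theta_e\in[0,1]$ with $\theta_e|\nabla y(e)|\le g(e)$ and $(1-\theta_e)|\nabla y(e)|\le h(e)$. For $t>0$, let

$$U_t=\{y>t\},\qquad P_t=\sum_{e\in\partial U_t}\theta_e,\qquad Q_t=|\partial U_t|-P_t .$$

One of $P_t$ and $Q_t$ is at least $|\partial U_t|/2$. Since $t\sqrt{|U_t|}\le\|y\|$, in either case

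$$t|U_t|\le\frac{2t}\phi P_t+\frac{2\|y\|}\sigma Q_t .$$

Multiply by $2$ and integrate over $t>0$. This gives

$$\|y\|^2\le\frac2\phi\sum_{e=\{i,j\}}g(e)(y_i+y_j)+\frac4\sigma\|y\|\,\|h\|_1 .$$

The claim follows from the Cauchy–Schwarz inequality and $\sum_e(y_i+y_j)^2\le2\Lambda\|y\|^2$. ∎

We now prove the theorem. We may assume $\Delta\ge1$ and $2\le d\le3$, so that $T^{d+1}=\chi^2$. Implied constants may depend on $\Lambda$, $\Delta$ and $\sigma$.

Let $x\perp\mathbf 1$, and let $D$ be the decrease of the squared norm over one epoch. An epoch lasts $2\tau_2\le2T$ rounds, so it suffices to prove $\|x\|^2=O(D)$.

**The short cycles.** Let $D_i$ be the dissipation of the $i$-th short cycle. Then

$$D\ge\|x\|^2-\|\bar x\|^2=\frac1R\sum_{i=1}^R\Big((R-i+1)D_i+\|x^{(i)}-\bar x\|^2\Big).$$

Hence some $i\le\lceil R/2\rceil$ satisfies $\frac R2D_i+\|x^{(i)}-\bar x\|^2\le2D$. Let $I$ be the interval of that cycle. Note that $R\tau_1^2=\tau_1\tau_2\ge\chi/25$. Claims 1 and 2 of Lemma B.2 give a vector $y$ with

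$$\|y-\bar x\|=O(\sqrt D),\qquad \frac\chi\Lambda\|\nabla y\|^2_{2,\hat E(I)}=O\Big(\frac{\chi D}{R\tau_1^2}\Big)=O(D).\tag{7}$$

**The long cycle.** Its dissipation is at most $D$. Lemma 4.1 gives a vector $\tilde y$ with $|\nabla\tilde y|\le g+h$ on some skeleton, where

$$\|\tilde y-\bar x\|=O(\sqrt D),\qquad\|g\|_2=O(\sqrt D/T),\qquad\|h\|_1=O(\sqrt D).\tag{8}$$

We will show that $\|\Pi\tilde y\|=O(\sqrt D)$. Let $a$ be a median of $\tilde y$, and put $v=\tilde y-a\mathbf 1$. A median lies within one standard deviation of the mean, so $\|v\|^2\le2\|\Pi\tilde y\|^2$. We may assume $v\ne0$. Set

$$s=32\Delta\chi\tau_1\le32\Delta T^d,\qquad t=\|v\|/\sqrt s,$$

and let $\psi$ denote coordinatewise clipping to $[-t,t]$.

**The peaks of $v$.** The vectors $(v-t\mathbf 1)_+$ and $(-v-t\mathbf 1)_+$ have supports of size at most $\min\{s,n/2\}$. Their edge differences are bounded by $g+h$. Since $d\ge2$, Lemma C.1 applies to both with $\phi=\sigma s^{-1/d}$. By (8),

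$$\|v-\psi(v)\|=O\big(s^{1/d}\|g\|_2+\|h\|_1\big)=O(\sqrt D).\tag{9}$$

**The clipped part.** Let $v'=\psi(y-a\mathbf 1)$. By (7) and (8),

$$\|\psi(v)-v'\|\le\|\tilde y-y\|=O(\sqrt D).\tag{10}$$

Take any $k\in I$. On $\hat E(I)$ we have $|\nabla v'|\le|\nabla y|$. There are at most $\Delta\tau_1$ other edges in $\hat E_k$, and on them $|\nabla v'|\le2t$. The spectral gap of $\hat E_k$ and (7) give

$$\|\Pi v'\|^2\le\frac\chi\Lambda\Big(\|\nabla y\|^2_{2,\hat E(I)}+4t^2\Delta\tau_1\Big)\le O(D)+\tfrac18\|v\|^2\le O(D)+\tfrac14\|\Pi\tilde y\|^2.\tag{11}$$

**Conclusion.** Since $\Pi v=\Pi\tilde y$, inequalities (9)–(11) yield

$$\|\Pi\tilde y\|\le O(\sqrt D)+\tfrac12\|\Pi\tilde y\|.$$

Thus $\|\Pi\tilde y\|=O(\sqrt D)$. As $\bar x\perp\mathbf 1$, (8) gives $\|\bar x\|=O(\sqrt D)$. Therefore $\|x\|^2\le\|\bar x\|^2+D=O(D)$. ∎

### C.3 Proof of Proposition 4.5

We may assume $\Delta\ge1$. Fix a source node and a starting round. Let $U_k$ be the set of nodes reached from the source along skeleton edges before round $k$. We bound the time until $|U_k|>n/2$. Put $s=4\Delta\chi^{2d/(d+1)}\ge4\Delta\chi$.

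*Small sets.* While $|U_k|\le n/2$, each round adds at least $\sigma|U_k|^{1-1/d}/\Lambda$ nodes. Growing from size $u$ to $2u$ therefore takes $O(u^{1/d})$ rounds. Summing a geometric series, the set reaches size $s$, or exceeds $n/2$, in $O(s^{1/d})=O(\chi^{\alpha(d)})$ rounds.

*Large sets.* Let $u\ge s$ and

$$\tau=\big\lfloor\min\{\sqrt\chi,\ u/(4\Delta\chi)\}\big\rfloor\ge1.$$

Suppose $|U_k|\ge u$ and $|U_{k+\tau}|\le n/2$. Put $N=|U_{k+\tau}\setminus U_k|$ and $y=\frac1\tau\sum_{r=0}^{\tau-1}\mathbb 1_{U_{k+r}}$. The support of $y$ has at most $n/2$ nodes, so $\|\Pi y\|^2\ge\|y\|^2/2\ge u/2$.

Consider an edge that belongs to the skeleton in all rounds $k,\dots,k+\tau-1$. It leaves $U_{k+r}$ for at most one $r<\tau$, and in that case it has an endpoint in $U_{k+\tau}\setminus U_k$. The set $\hat E_k$ contains at most $\Delta\tau$ other edges. The spectral gap gives

$$\frac u2\le\frac\chi\Lambda\Big(\frac{\Lambda N}{\tau^2}+\Delta\tau\Big)\le\frac{\chi N}{\tau^2}+\frac u4 .$$

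Hence $N\ge u\tau^2/(4\chi)$. Growing from size $u$ to $2u$, or past $n/2$, takes $O(\chi/\tau)=O(\sqrt\chi+\chi^2/u)$ rounds. Summing over $u=s,2s,4s,\dots$ gives $O(\sqrt\chi\log n+\chi^{\alpha(d)})$.

*Reaching every node.* We have shown that in any interval of $K=O(\chi^{\alpha(d)}+\sqrt\chi\log n)$ rounds, each node reaches more than half of the network. The hypotheses are invariant under time reversal. So during the next $K$ rounds, each node is reached from more than half of the network. Any two such sets intersect, and after $2K$ rounds every node holds every input. ∎
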